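# One Score for All Class Weights: The Exact Price of Logit Adjustment via Localized Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-oriented methods for imbalanced learning either re-weight the classes or adjust the logits. The two are treated as interchangeable, which is attractive because new weights require retraining while a new adjustment is free. However, the usual justification assumes that the model outputs the true posterior. We remove this assumption and determine what the exchange costs. For any hypothesis class of dimension $d$ and any distribution with $C$ classes, we learn from $N$ examples one randomized score function whose additive adjustment competes with the best hypothesis for all class weights bounded by $B$ at once. Its regret is $O(\sqrt{B(d+C)/N})$, with no logarithmic factor. This order cannot be improved, even by multiplicative adjustment. In particular, for every imbalance profile, the minimax regret over all test priors is of order $\min\{1,\sqrt{(d+C)/N_{\min}}\}$. The proof localizes calibration and then chains over hashed class weights. We also identify two limits of the exchange. Exact consistency for all weights is equivalent to full calibration. Small regret is attainable in polynomial time if and only if conjunctions are efficiently agnostically learnable, even for hypothesis classes on which re-weighting is trivial.

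## 1 Introduction

Classifiers are often trained on long-tailed data and evaluated under other class proportions. These may be uniform, as in the standard benchmarks, or unknown until deployment. Loss-oriented methods handle the mismatch with class-dependent terms. Given class weights $\alpha$, they predict with one of two rules:

$$
\underbrace{\arg\min_{h\in\mathcal H}\ \mathbb E\big[\alpha_Y\mathbf 1[h(X)\ne Y]\big]}_{\text{re-weighting}}
\qquad\text{or}\qquad
\underbrace{\arg\max_y\ \beta_y f(x)_y+\Delta_y}_{\text{logit adjustment}}.
$$

The first trains a new hypothesis for each $\alpha$. The second can reuse one score function $f$. This raises a basic question: *Can the adjustment of a single score achieve everything that re-weighting achieves, and at what price?*

If $\mathrm{softmax}(f)$ is the true posterior, then $\Delta_y=\log\alpha_y$ is optimal for every $\alpha$ [2, 3]. Wang et al. [1] observe that trained models remain poorly calibrated on minority classes, and they propose to localize both calibration and generalization within classes. Their consistency results still assume that the model determines the posterior up to class-dependent constants. Without such an assumption, different weights may select unrelated hypotheses, and it is unclear how much data is needed to merge them into one score.

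This paper answers the question with no assumption on the distribution (Tab. 1). **For consistency**, Sec. 4 shows that no notion weaker than full calibration makes logit adjustment exactly right for all weights. **For generalization**, Sec. 5 shows that a weaker, localized calibration can be enforced from data, and that it suffices to match re-weighting at the optimal rate. **For computation**, Sec. 6 gives the learner and characterizes when an efficient one exists.

**Table 1.** Guarantees for class-weighted classification. $N_C$ is the size of the rarest class.

| Reference | No posterior assumption | One model, all weights | Classes | Guarantee |
|---|---|---|---|---|
| Consistency results [1, 2] | ✗ | ✓ | $C$ | population level |
| Balanced ERM [8] | ✓ | ✗ | 2 | $\tilde O(\sqrt{d/N_C})$ |
| Binary omniprediction [16–18] | ✓ | ✓ | 2 | $\tilde O(\sqrt{d/N})$ for $B=1$ |
| Multiclass omniprediction [19] | ✓ | ✓, and other losses | $C$ | about $\varepsilon^{-(C+1)}$ examples |
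| This paper | ✓ | ✓ | $C$ | $\Theta(\sqrt{B(d+C)/N})$ |

Our contributions are three-fold:

- **Exact rate.** We determine the minimax regret up to an absolute constant (Thm. 2 and Thm. 4). Serving all weights with one score costs one extra dimension per class.
- **New technique.** We chain over short random digests of the weights. The decoder uses the competing hypothesis as side information (Lem. 3).
- **Exact characterizations.** We give necessary and sufficient conditions for consistency (Thm. 1) and for polynomial-time learning (Thm. 5).

## 2 Related Work

### 2.1 Imbalanced Learning

**Re-weighting** [4] and its deferred variant [5] target one fixed test prior. For two classes, Aghbalou et al. [8] obtain rates governed by the size of the minority class. **Logit adjustment** uses additive terms [2], multiplicative terms [6], or both [1, 7]. Cortes et al. [9] prove $\mathcal H$-consistency of the logit-adjusted loss for complete hypothesis sets and give a counterexample for bounded ones. **Test-agnostic methods** [10] seek one model for many test priors, which is the setting studied here.

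### 2.2 Calibration and Omniprediction

Full multiclass calibration is strictly stronger than the properties checked by reliability diagrams [11]. Decision calibration [12] is a relaxation, and auditing it is hard [13]. Our hardness result concerns a different task: attaining small regret by any means.

In the language of [14], we construct an omnipredictor for class-weighted errors, starting from the decomposition in [15]. The binary rates in [16–18] are optimal up to logarithmic factors. Multiclass results for much richer loss families appear in [19, 20]. Online methods for finitely many tests [16, 21] can be applied to a grid of weights. That route gives a polynomial sample size, but it loses logarithmic factors which matter when classes have few examples (Sec. 5.1).

## 3 Preliminary

Let $\mathcal Y=\{1,\dots,C\}$ with $C\ge2$. The training set consists of $N$ i.i.d. copies of $(X,Y)\sim\mathcal D$. The class priors $\pi_1\ge\dots\ge\pi_C>0$ are known, and $N_y:=N\pi_y$. For nonzero $\alpha\in[0,\infty)^C$, define

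$$
\mathcal R_\alpha(h):=\mathbb E\big[\alpha_Y\mathbf 1[h(X)\ne Y]\big].
$$

The error under a test prior $q$ corresponds to $\alpha_y=q_y/\pi_y$. The balanced error corresponds to $\alpha^{\rm bal}_y=1/(C\pi_y)$. For $B\ge1$, let

$$
\mathcal A_B:=\{\alpha\ne0:\ 0\le\alpha_y\le B\text{ for all }y,\ \ \mathbb E[\alpha_Y]\le1\}.
$$

Taking $B=1/\pi_C$ covers every test prior.

A class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ has **dimension at most $d$**, for an integer $d\ge1$, if it induces at most $(em/d)^d$ labelings of any $m\ge d$ points. A finite class with at least two members has $d\le\lceil\log|\mathcal H|\rceil$. Natarajan dimension $d_{\rm Nat}\ge 1$ gives $d=O(d_{\rm Nat}\log C)$ by the multiclass Sauer lemma. We adopt the usual measurability conventions.

A **score** $f:\mathcal X\to\mathbb R^C$ may use a random seed that is independent of $(X,Y)$ and of $\alpha$. Risks are averaged over the seed. Breaking ties by class index, define

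$$
f_\alpha(x):=\arg\max_y\ f(x)_y+\log\alpha_y,\qquad
\mathrm{Reg}_\alpha:=\mathcal R_\alpha(f_\alpha)-\inf_{h\in\mathcal H}\mathcal R_\alpha(h).
$$

The benchmark is thus re-weighting with unlimited data, repeated for each $\alpha$.

Our negative results allow any **class-wise rule** $\arg\max_yF_y(x,\alpha_y)$ in place of $f_\alpha$, where the $F_y$ are arbitrary and may share a seed. This includes every adjustment $\beta_y(\alpha_y)f(x)_y+\Delta_y(\alpha_y)$.

We study three questions:

- **(RQ1)** Which scores are correctly adjusted by $\Delta=\log\alpha$?
- **(RQ2)** How many examples make $\mathrm{Reg}_\alpha$ small for all $\alpha$ at once?
- **(RQ3)** Can such a score be found efficiently?

Below, $K$ denotes an absolute constant that may change between occurrences, $e_y$ is a unit vector, and $\odot$ is the element-wise product. Powers, absolute values and inequalities of vectors are element-wise.

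## 4 Consistency Analysis

A minimal requirement for **(RQ1)** is that the prescribed adjustment be no worse than any other additive adjustment of the same score. Calibration is well known to be sufficient. The next theorem, proved in Appendix A, shows that it is also necessary.

**Theorem 1 (Consistency Is Full Calibration).** *Let $p=\mathrm{softmax}(f(X))$. The following are equivalent:*

*(a) $\mathcal R_\alpha(f_\alpha)\le\mathcal R_\alpha(f_{\alpha'})$ for all $\alpha,\alpha'\in(0,\infty)^C$.*

*(b) $\mathbb P[Y=y\mid p]=p_y$ almost surely, for every $y$.*

**Remark 1.** Condition (b) conditions on the whole vector $p$. For $C\ge3$, calibration of each coordinate does not imply it [11]. Hence perfect per-class reliability diagrams do not guarantee consistency. We therefore turn to the comparison with re-weighting, which requires much less.

## 5 Generalization Analysis

Sec. 5.1 explains where the standard approach to **(RQ2)** is loose. Sec. 5.2 develops the localized tools, and Sec. 5.3 derives the rates.

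### 5.1 Limits of the Global Analysis

A *forecaster* maps $x$ to a random probability vector $p$. A *test* is a function $u(x,p)\in\mathbb R^C$. Its calibration error is

$$
\mathrm{Cal}(u):=\mathbb E\big[u(X,p)_Y-\langle p,u(X,p)\rangle\big].
$$

The standard approach assigns one test to each pair $(\alpha,h)$ in a grid and bounds all their errors by a common value. It has two limitations:

- **(L1)** The bound scales with the range $B$ of the tests, although only rare classes carry large weights.
- **(L2)** A fine grid costs a logarithmic number of bits per class. Classical chaining does not remove this cost, because the forecaster is trained against the tests. Which weights act alike is therefore unknown in advance.

### 5.2 Localized Calibration and Chaining

Fix $n\ge1$. For each probability vector $\eta$, normalize $(\lfloor nC\eta_y\rfloor+1)_y$ to sum to one. Let $\mathcal P$ be the finite set of resulting vectors. Every $\eta$ then satisfies $\eta\le(1+1/n)p$ for some $p\in\mathcal P$.

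The first lemma addresses **(L1)**. Each class contributes to the error only through its own predicted mass. The proof, in Appendix B.1, combines defensive forecasting [22] with an exponential online-to-batch inequality in the style of [23].

**Lemma 1 (Localized Calibration).** *Let $\Pi$ be a distribution on finitely many tests $u:\mathcal X\times\mathcal P\to[-\frac14,\frac14]^C$. From $n$ examples one can learn a forecaster such that, with probability at least $1-\delta$, every distribution $\Pi'$ on the tests satisfies*

$$
\mathbb E_{u\sim\Pi'}\Big[\mathrm{Cal}(u)-4\,\mathbb E\langle p,u^2\rangle\Big]\le\frac{3\big(\mathrm{KL}(\Pi'\Vert\Pi)+\log(2e/\delta)\big)}{n}.
$$

Next, fix a temperature $\gamma\le1/4$ with $1/\gamma$ an integer. With independent standard Gumbel variables $\xi_y$, turn the forecaster into the score

$$
f(x)_y:=\log p_y+\gamma\xi_y.\tag{1}
$$

Write $a:=\alpha\odot p$ and $a^*:=\max_ya_y$. Given $p$, the prediction $f_\alpha(x)$ has law

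$$
v_y:=a_y^{1/\gamma}\Big/\sum_ja_j^{1/\gamma}.
$$

For a positive vector $w$, define the grid

$$
\mathcal G_w:=\big\{\alpha:\ \alpha_y=w_ye^{-\gamma\tau_y},\ \ \tau_y\in\gamma\mathbb Z\cap[0,\gamma^{-2}]\big\}.
$$

It has $(1+\gamma^{-3})^C$ points. The next lemma is proved in Appendix B.2.

**Lemma 2 (From Calibration to Regret).** *The score in Eq. (1) has the following properties.*

*(a) For each nonzero $\alpha\le w$ there is $\alpha'\in\mathcal G_w$ with $\alpha\le\alpha'\le2\alpha+\gamma w$ and $\mathrm{Reg}_\alpha\le\mathrm{Reg}_{\alpha'}+2\gamma\,\mathbb E[w_Y]$.*

*(b) Let $u:=\alpha\odot(e_{h(x)}-v)$ and $\Gamma:=\mathbb E[a^*-a_{h(X)}]\ge0$. Then*

$$
\mathcal R_\alpha(f_\alpha)-\mathcal R_\alpha(h)\le\mathrm{Cal}(u)-\Gamma+\gamma\,\mathbb E\langle p,\alpha\rangle.
$$

The term $\Gamma$ is the forecaster's predicted advantage over $h$. The usual argument [15] discards it. We use it to resolve **(L2)**.

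Where the advantage is large, it pays for the fluctuation of the test, as in offset complexity bounds [24]. Where it is small, the class $h(x)$ is nearly tied with the winner. Given this side information, a few hashed bits of each weight determine the decision, in the spirit of Slepian–Wolf binning [25]. The following lemma makes this precise. Its proof is in Appendix B.3.

**Lemma 3 (Decoding from a Digest).** *Fix $w$ and an integer $r\in[2,1/\gamma]$, and let $\omega$ be uniform on $[0,1]$. There are a digest $\psi(\alpha,\omega)$, taking values in a fixed set of size $r^{5C}$, and a decoder $\hat v(p,c,\omega,\psi)$, returning a probability vector, with the following property. For all $\alpha\in\mathcal G_w$, $p\in\mathcal P$ and $c\in\mathcal Y$,*

$$
\mathbb E_\omega\sum_ya_y\,\big|v_y-\hat v(p,c,\omega,\psi(\alpha,\omega))_y\big|\le\frac{50\langle p,w\rangle}{r}+\frac{4(a^*-a_c)}{\gamma r}.
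$$

The size of the digest does not depend on $\gamma$. This is what removes the logarithm.

### 5.3 Application to Logit Adjustment

Chaining Lem. 3 over $r=2,4,\dots,1/\gamma$ gives the main theorem, proved in Appendix B.4.

**Theorem 2 (One Score for All Weights).** *Let $\mathcal H$ have dimension at most $d$, and let $B\ge1$ and $\delta\in(0,1)$. There is a learner such that, for every $\mathcal D$ with priors $\pi$, with probability at least $1-\delta$ its score satisfies*

$$
\sup_{\alpha\in\mathcal A_B}\mathrm{Reg}_\alpha\le K\sqrt{\frac{B\,(d+C+\log(1/\delta))}{N}}.
$$

If a logarithmic factor is acceptable, Lem. 1 and Lem. 2 alone give a bound that adapts to each weight vector (Appendix B.5).

**Theorem 3 (Weight-Dependent Bound).** *Let $\mathcal H$ have dimension at most $d$, and suppose $N_C\ge\log(eC/\delta)$. There is a learner such that, with probability at least $1-\delta$, all nonzero $\alpha\ge0$ satisfy*

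$$
\mathrm{Reg}_\alpha\le K\sqrt{(d+C+\log(1/\delta))\,\log N\cdot\sum_y\frac{(\alpha_y\pi_y)^2}{N_y}}.
$$

Both bounds have counterparts from below, for every imbalance profile (Appendix B.6).

**Theorem 4 (Lower Bounds).** *Fix $\pi$, $d$ and $N$. In each case below there is a class $\mathcal H$ of dimension at most $d$ with the following property. For every learner of class-wise rules, some $\mathcal D$ with priors $\pi$ and some $\alpha$ in the stated range satisfy the inequality with probability at least $1/14$.*

*(a) Let $1/B$ be the total prior of the $m$ rarest classes, where $1\le m\le(C+1)/3$. Then $\alpha\in\mathcal A_B$ and*

$$
\mathrm{Reg}_\alpha\ge\frac1K\min\Big\{1,\sqrt{B(d+C)/N}\Big\}.
$$

*(b) Let $N_C\ge d+C$. Then $\alpha\le\alpha^{\rm bal}$ and*

$$
\mathrm{Reg}_\alpha\ge\frac1K\sqrt{(d+C)\sum_y\frac1{C^2N_y}}.
$$

*If $d=1$, then $\mathcal H$ has two elements. If $d\ge C$, then $\alpha$ can be fixed in advance and revealed to the learner.*

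These results give four insights.

**(In1) Can adjustment replace re-weighting?** In the minimax sense it can whenever $d\ge C$. One score then serves all weights at the rate that is optimal for a single known weight vector.

**(In2) How many minority examples are needed?** Taking $m=1$ shows that the minimax regret over all test priors, at fixed high confidence, is

$$
\Theta\Big(\min\Big\{1,\sqrt{(d+C)/N_C}\Big\}\Big).
$$

For test priors with $q_y\le2/C$, take $B=2/(C\pi_C)$. Thm. 2 then gives $O(\sqrt{(1+d/C)/N_C})$. If $d=O(C)$, a constant number of examples per class suffices for constant accuracy, regardless of the number of classes and the imbalance ratio. A factor $\log N$ would destroy this conclusion.

**(In3) When is re-weighting better?** It can be better when $d\ll C$. With two hypotheses and a given $\alpha\in\mathcal A_B$, re-weighted ERM has expected regret at most $\sqrt{B/N}$, since the empirical risk difference has variance at most $B/N$. Every single-score method can be worse by a factor of order $\sqrt C$.

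**(In4) Do multiplicative terms improve the rate?** No. The upper bounds use $\beta_y=1$ and $\Delta_y=\log\alpha_y$, while the lower bounds cover all class-wise rules.

## 6 Methodology

Alg. 1 summarizes the learner behind Thm. 2. For a test $u$, define

$$
\Lambda_u(x,p,y):=\frac{1}{1-u_y}\exp\Big(-\Big\langle p,\frac{u}{1-u}\Big\rangle\Big),\qquad u=u(x,p).\tag{2}
$$

> **Algorithm 1: Learning one score for all weights**
>
> 1. Split the data into two halves of size $n=\lfloor N/2\rfloor$.
> 2. From the first half, build the tests and their prior $\Pi$ (Appendix B.4). Set $W_0(u)=1$.
> 3. For $t=1,\dots,n$, process example $(x_t,y_t)$ of the second half:
>    - For every $x$, let $\mu_t(x)$ be a distribution on $\mathcal P$ minimizing $\max_y\mathbb E_{p\sim\mu_t(x)}\mathbb E_{u\sim\Pi}[W_{t-1}(u)\Lambda_u(x,p,y)]$.
>    - Draw $p_t\sim\mu_t(x_t)$ and set $W_t(u)=W_{t-1}(u)\Lambda_u(x_t,p_t,y_t)$.
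> 4. On a new input $x$, draw $t$ uniformly, draw $p\sim\mu_t(x)$, and return the score in Eq. (1).

The running time is exponential in $C$. The next theorem answers **(RQ3)** by identifying the obstacle to any efficient method.

Conjunctions are *efficiently agnostically learnable* if the following is possible in time $\mathrm{poly}(k,1/\varepsilon)$. From examples of any distribution on $\{0,1\}^k\times\{\pm1\}$, find with probability at least $2/3$ a hypothesis whose error is within $\varepsilon$ of the best conjunction. All outputs in this section must be evaluable in polynomial time.

**Theorem 5 (Computational Price).** *Let $\mathcal H$ be an explicit list of efficiently computable hypotheses. Call a learner efficient if its running time is polynomial in $|\mathcal H|$, $C$, $B$, $1/\varepsilon$ and the input length. The following are equivalent:*

*(a) Some efficient learner returns, with probability at least $2/3$, a score with $\mathrm{Reg}_\alpha\le\varepsilon$ for all $\alpha\in\mathcal A_B$.*

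*(b) Statement (a) holds in the easier case where $\pi$ is uniform, $B=1$, only $\alpha\in[\frac14,1]^C$ matter, and any class-wise rule is allowed.*

*(c) Conjunctions are efficiently agnostically learnable.*

The proof is in Appendix C.

**Remark 2.** Statement (c) implies polynomial-time PAC learning of DNF [26]. That is impossible under the random $K$-SAT assumption of [27]. Under this assumption, no combination of loss, architecture and polynomial-time optimizer achieves (b). Re-weighted ERM over the same list takes $O(N|\mathcal H|)$ evaluations.

## 7 Conclusion and Future Work

Logit adjustment of one score can match re-weighting for all class weights without any calibration assumption. The statistical price is one dimension per class. The computational price is that of agnostically learning conjunctions. Exact consistency requires full calibration.

Our scores are randomized, and their adjusted classifiers need not lie in $\mathcal H$. The derandomization of [18] may extend to this setting, but we have not proved this. It is also open whether the logarithm in Thm. 3 is necessary.

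## Appendix A: Proof of Consistency Analysis (Thm. 1)

Under (b), every rule $g(p)$ has risk $\mathbb E[\alpha_Y]-\mathbb E[\alpha_{g(p)}p_{g(p)}]$. The rule $f_\alpha$ minimizes this, so (a) holds.

Now assume (a), and let $\mu_y:=\mathbb P[p\in\cdot\,,Y=y]$. Let $Z_1,\dots,Z_C$ be independent with $\mathbb P[Z_y\le z]=e^{-1/z^2}$. For a positive vector $a$, the variables $(a_yZ_y)^{-2}$ are independent exponentials with rates $a_y^2$. Their minimum is independent of its location. Hence

$$
\mathbb E\big[Z_y\mathbf 1[y=\arg\max_ja_jZ_j]\big]=\mathbb E[Z_1]\,\frac{a_y}{\|a\|_2},\qquad \mathbb E[Z_1]<\infty.
$$

Apply (a) to $\alpha\odot Z$ and $\alpha'\odot Z$, and average over $Z$. This gives

$$
\langle\alpha,G(\alpha')\rangle\le\langle\alpha,G(\alpha)\rangle=:V(\alpha),\qquad
G_y(\alpha):=\int\frac{\alpha_yp_y}{\|\alpha\odot p\|_2}\,d\mu_y.
$$

The map $G$ is smooth because $\|p\|_2^2\ge1/C$. The function $V(\alpha)-\langle\alpha,G(\alpha')\rangle$ is minimized at $\alpha=\alpha'$, so $G=\nabla V$. Thus $\partial_jG_y=\partial_yG_j$, the symmetry familiar from random utility models [28].

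Write $t=\alpha^2$. For $j\ne y$, the symmetry reads

$$
\int\langle t,p^2\rangle^{-3/2}\,p_yp_j\,(p_j\,d\mu_y-p_y\,d\mu_j)=0\qquad\text{for all }t>0.
$$

Take all partial derivatives at $t=(1,\dots,1)$. Every polynomial in $p^2/\|p\|_2^2$ then integrates to zero against the finite signed measure

$$
\|p\|_2^{-3}\,p_yp_j\,(p_j\mu_y-p_y\mu_j).
$$

The map $p\mapsto p^2/\|p\|_2^2$ is continuous and injective on the simplex. By Stone–Weierstrass, the measure vanishes. Since $p>0$, we get $p_j\mu_y=p_y\mu_j$. Summing over $j$ gives $\mu_y=p_y\sum_j\mu_j$, which is (b). ∎

## Appendix B: Proofs of Generalization Analysis

### B.1 Proof of the Localized Calibration Lemma (Lem. 1)

Run step 3 of Alg. 1 with $W_0=1$, and let $\bar W_t:=\mathbb E_{u\sim\Pi}W_t(u)$. With $m:=\langle p,u/(1-u)\rangle$, Eq. (2) gives

$$
\sum_yp_y\Lambda_u(x,p,y)=(1+m)e^{-m}\le1.
$$

So for every label distribution $\eta$, some $p\in\mathcal P$ satisfies $\sum_y\eta_y\Lambda_u(x,p,y)\le1+1/n$ for all $u$. By the minimax theorem, the value in step 3 is at most $(1+1/n)\bar W_{t-1}$. Hence $\mathbb E[\bar W_n]\le e$.

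Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$. Put

$$
\varphi_t(u):=\mathbb E_t\big[\Lambda_u(x_t,p_t,y_t)^{-1/2}\big],\qquad
M(u):=W_n(u)^{-1/2}\Big/\prod_t\varphi_t(u).
$$

Then $\mathbb E[M(u)]=1$. By Markov's inequality, with probability at least $1-\delta$ we have both $\bar W_n\le2e/\delta$ and $\mathbb E_\Pi M\le2/\delta$.

On this event, apply the inequality $\mathbb E_{\Pi'}g\le\mathrm{KL}(\Pi'\Vert\Pi)+\log\mathbb E_\Pi e^g$ to $g=\log W_n$ and to $g=\log M$:

$$
\mathbb E_{\Pi'}\sum_t-2\log\varphi_t=\mathbb E_{\Pi'}[\log W_n+2\log M]\le3\big(\mathrm{KL}(\Pi'\Vert\Pi)+\log(2e/\delta)\big).
$$

For $|s|\le1/4$ we have $e^{s/(1-s)}\le1+s+4s^2$. The AM–GM and Jensen inequalities therefore give

$$
2\Lambda_u^{-1/2}\le1-u_y+e^m\le2-u_y+\langle p,u+4u^2\rangle.
$$

It follows that

$$
-2\log\varphi_t\ge2-2\varphi_t\ge\mathbb E_t\big[u_{y_t}-\langle p_t,u+4u^2\rangle\big].
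$$

Average over $t$. This proves the claim for the forecaster that draws $t$ uniformly and then $p\sim\mu_t(x)$. ∎

### B.2 Proof of Lem. 2

The excess risk over $h$ equals $\mathbb E[\alpha_Y(\mathbf 1[h(X)=Y]-v_Y)]=\mathbb E[u_Y]$.

**(a)** Round each coordinate of $\alpha$ up to the grid to obtain $\alpha'$, and let $v'$ be the corresponding law. For each $y$, either $\alpha'_y\le e^{\gamma^2}\alpha_y$, or $\alpha'_y=e^{-1/\gamma}w_y\le\gamma w_y$. In the first case $v_y\ge e^{-\gamma}v'_y$. In both cases

$$
\alpha_yv_y\ge\alpha'_yv'_y-2\gamma w_y.
$$

Together with $\alpha\le\alpha'$, this proves (a).

**(b)** Put $t_j:=a_j/a^*$. We have $v_j\le t_j^{1/\gamma}$, and $t^{1/\gamma-1}(1-t)\le\gamma$ on $[0,1]$. Hence

$$
a^*-\langle a,v\rangle=a^*\sum_jv_j(1-t_j)\le\gamma\sum_ja_j=\gamma\langle p,\alpha\rangle.
$$

Substitute this into $\mathbb E[u_Y]=\mathrm{Cal}(u)+\mathbb E[a_{h(X)}-\langle a,v\rangle]$. ∎

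### B.3 Proof of the Decoding Lemma (Lem. 3)

Write $\alpha_y=w_ye^{-\gamma\tau_y}$, $b:=w\odot p$ and $S:=\langle p,w\rangle$. Put $s_y:=\gamma^{-1}\log a_y=\gamma^{-1}\log b_y-\tau_y$, so that $v=\mathrm{softmax}(s)$. Let $\{\cdot\}$ denote the fractional part and $\|\cdot\|_{\mathbb T}$ the distance to the nearest integer.

**The digest.** Set $k_y:=\lfloor r\tau_y\rfloor$ and $\psi_y:=r^{-5}\lfloor r^5\{\omega k_y\}\rfloor$.

**The decoder.** Let $J:=\{j:b_j\ge S/r^2\}$, so $|J|\le r^2$. A *candidate* is a pair $(j,z)\in J\times\mathbb Z$ with

$$
o(j,z):=\gamma^{-1}\log(b_j/b_c)-z/r\in[-2r,2r].
$$

There are at most $r^2(4r^2+1)\le5r^4$ candidates. Accept a candidate if $\|\psi_j-\psi_c-\omega z\|_{\mathbb T}\le r^{-5}$. Let $\hat v_j$ be proportional to the sum of $e^{o(j,z)}$ over accepted pairs $(j,z)$. If none is accepted, let $\hat v=e_c$.

**Acceptance.** Call $(j,z)$ *true* if $z=k_j-k_c$. A true pair satisfies $|o(j,z)-(s_j-s_c)|\le1/r$, and a true candidate is always accepted.

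If a false candidate is accepted, then $\|\omega(k_j-k_c-z)\|_{\mathbb T}\le2r^{-5}$. A nonzero integer multiple of $\omega$ is uniform modulo 1, so this has probability $4r^{-5}$. Hence some false candidate is accepted with probability at most $20/r$.

**The error.** The quantity to bound is at most $a^*\,\mathbb E_\omega\|v-\hat v\|_1\le2a^*$. There are three cases.

*Case 1: $a^*\le S/r$.* The error is at most $2S/r$.

*Case 2: $\max_js_j-s_c>r$.* Since $\gamma r\le1$, we have $a^*-a_c\ge a^*(1-e^{-\gamma r})\ge a^*\gamma r/2$. The error is at most $4(a^*-a_c)/(\gamma r)$.

*Case 3: neither holds.* Let $I$ be the set of $j\in J$ whose true pair is a candidate. It contains every maximizer of $a$.

For $j\in J\setminus I$, the true offset is at most $r+1/r\le2r$, so it must lie below $-2r$. Thus $v_j\le e^{s_j-s_c}\le e^{-r}$, and

$$
v(J\setminus I)\le r^2e^{-r}\le2/r.
$$

For $j\notin J$, we have $a_j/a^*<1/r$. Since $1/\gamma\ge3$, this gives $v_j\le(a_j/a^*)^3\le a_j/(r^2a^*)$. Thus

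$$
v(\mathcal Y\setminus J)\le S/(r^2a^*)\le1/r.
$$

If no false candidate is accepted, then $\hat v$ is within a factor $e^{\pm2/r}$ of $v$ conditioned on $I$. In that event

$$
\|v-\hat v\|_1\le6/r+(e^{2/r}-1)\le10/r.
$$

Therefore $\mathbb E_\omega\|v-\hat v\|_1\le10/r+2\cdot20/r=50/r$. Since $a^*\le S$, the lemma follows. ∎

### B.4 Proof of the Main Theorem (Thm. 2)

We use the $\varepsilon$-net bound of [29]. Suppose a family of sets has at most $T$ traces on any $2m$ points, and $m\ge8/\varepsilon$. Then $m$ i.i.d. points miss some member of probability greater than $\varepsilon$ with probability at most $2T\,2^{-\varepsilon m/2}$.

Let $n:=\lfloor N/2\rfloor$ and $D:=\lceil d+C+\log(1/\delta)\rceil$. The regret on $\mathcal A_B$ is at most 1, so we may assume $n\ge1024BD$. Let $L\ge2$ be the largest integer with $4^L\le n/(64BD)$, and set $\gamma:=2^{-L}$. Then

$$
64BD/n\le\gamma^2<256BD/n.
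$$

It suffices to bound the regret by $K\gamma$.

**Step 1: envelopes.** Consider all vectors

$$
w_y=\min\{B,\ 1+i_y/(C\pi_y)\},\qquad i_y\in\mathbb Z_{\ge0},\quad\sum_yi_y\le2C.
$$

There are at most $\binom{3C}{C}\le8^C$ of them, and each has $1\le\mathbb E[w_Y]\le3$. Every $\alpha\in\mathcal A_B$ lies below one of them: take $i_y=\lceil C\pi_y\alpha_y\rceil$.

**Step 2: nets for $\mathcal H$.** For each envelope $w$, keep each example of the first half with probability $w_Y/B$. Given their number, the kept inputs are i.i.d. from

$$
Q_w:=\mathbb E[w_Y\mathbf 1[X\in\cdot\,]]\big/\mathbb E[w_Y].
$$

By the Chernoff bound, at least $n/(2B)\ge32\cdot4^LD$ are kept, except with probability $e^{-n/(8B)}\le e^{-128D}$.

For $1\le\ell\le L$, let $\mathcal H_{w,\ell}\subseteq\mathcal H$ contain one representative of each labeling of the first $32\cdot4^\ell D$ kept inputs. Then $|\mathcal H_{w,\ell}|\le e^{K\ell D}$.

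Apply the net bound to the disagreement sets of pairs of hypotheses, with $\varepsilon=2^{1-\ell}$. The failure probability is at most

$$
2(64e\,4^\ell)^{2D}\,2^{-32\cdot2^\ell D}\le2^{-20\ell D}.
$$

Take a union bound over $w$ and $\ell$. With probability at least $1-\delta/2$, every $h\in\mathcal H$ and its representative $h_\ell\in\mathcal H_{w,\ell}$ satisfy

$$
\mathbb E\big[w_Y\mathbf 1[h_\ell(X)\ne h(X)]\big]\le6\cdot2^{-\ell}.\tag{3}
$$

Condition on a first half for which this holds. By Eq. (3) and Lem. 2(a), at a cost of $12\gamma$ it suffices to treat $\alpha\in\mathcal G_w$ and $h\in\mathcal H_{w,L}$.

**Step 3: codes.** For each $w$ we define codes at levels $0,\dots,L+1$. A code, together with $\omega$, determines a function of $(x,p)$.

- Level 0 has one code, which determines the zero function.
- At level $1\le\ell\le L$, let $r=2^\ell$. A code consists of $h'\in\mathcal H_{w,\ell}$, a vector $\alpha'$ with $\alpha'_y/w_y\in\{0,1/r,\dots,1\}$, and a digest value $\psi$. It determines $\alpha'\odot\big(e_{h'(x)}-\hat v(p,h'(x),\omega,\psi)\big)$.
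- At level $L+1$, a code is a pair $(\alpha,h)\in\mathcal G_w\times\mathcal H_{w,L}$. It determines $\alpha\odot(e_{h(x)}-v)$.

Level $\ell$ has at most $e^{K\ell D}$ codes. Coordinate $y$ of each function is at most $w_y\le B$ in absolute value.

**Step 4: tests.** Put $\lambda_\ell:=c_0\gamma2^{\ell/2}/B$, where $c_0\le1/8$ is an absolute constant fixed below. The prior $\Pi$ has two parts.

- *Links.* For $0\le\ell\le L$, use mass $2^{-\ell-2}$ as follows. Draw $\omega$, an envelope, and codes at levels $\ell$ and $\ell+1$, all uniformly. The test is $\lambda_\ell$ times the level-$(\ell+1)$ function minus the level-$\ell$ function, with the factor applied to the whole difference.
- *Mass tests.* Spread the remaining mass, which is at least $1/2$, uniformly over the tests $-w\mathbf 1[x\in E]/(8B)$. Here $w$ is an envelope, and $E$ is either $\mathcal X$ or the disagreement set of two members of $\bigcup_\ell\mathcal H_{w,\ell}$. There are at most $e^{KLD}$ such tests.

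All tests take values in $[-\frac14,\frac14]^C$. Only finitely many distinct tests occur, because $\mathcal P$ is finite and $\omega$ only selects which candidates are accepted.

Apply Lem. 1 to the second half with confidence $\delta/2$. Write $S:=\langle p,w\rangle$. The mass tests give

$$
\frac{\mathbb E[(S-w_Y)\mathbf 1_E]}{8B}\le\frac{\mathbb E[S\mathbf 1_E]}{16B}+\frac{KLD}{n}.
$$

Since $LBD/n\le L\gamma^2\le\gamma$, this implies

$$
\mathbb E[S\mathbf 1_E]\le2\,\mathbb E[w_Y\mathbf 1_E]+K\gamma.\tag{4}
$$

In particular, $\mathbb E[S]\le K$.

**Step 5: approximation.** Fix $w$, $\alpha\in\mathcal G_w$ and $h\in\mathcal H_{w,L}$. Let $u$ and $\Gamma$ be as in Lem. 2(b). Set $u^{(0)}:=0$ and $u^{(L+1)}:=u$. For $1\le\ell\le L$, let $u^{(\ell)}$ be determined by the code

$$
h'=h_\ell,\qquad\alpha'_y=w_y\lfloor r\alpha_y/w_y\rfloor/r,\qquad\psi=\psi(\alpha,\omega).
$$

Where $h_\ell(x)=h(x)$, we have $|u-u^{(\ell)}|\le w/r+\alpha\odot|v-\hat v|$. Elsewhere $|u-u^{(\ell)}|\le2w$. Lem. 3 with $c=h(x)$ gives

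$$
\mathbb E_\omega\langle p,|u-u^{(\ell)}|\rangle\le\frac{51S}{r}+\frac{4(a^*-a_{h(x)})}{\gamma r}+2S\,\mathbf 1[h_\ell(x)\ne h(x)].
$$

This bound holds for each $(x,p)$, and the forecaster does not depend on the draw of $\omega$. We may therefore average it under the trained forecaster. By Eqs. (3) and (4),

$$
\epsilon_\ell:=\mathbb E_\omega\mathbb E\langle p,|u-u^{(\ell)}|\rangle\le K(1+\Gamma/\gamma)\,2^{-\ell}.\tag{5}
$$

The same bound holds for $\ell=0$ and $\ell=L+1$.

**Step 6: chaining.** Let $g_\ell:=u^{(\ell+1)}-u^{(\ell)}$. Let $\Pi'$ be the law of the test $\lambda_\ell g_\ell$ under uniform $\omega$. By construction $\Pi'\le e^{K(\ell+1)D}\Pi$, so $\mathrm{KL}(\Pi'\Vert\Pi)\le K(\ell+1)D$. Also $g_\ell^2\le2B|g_\ell|$. Lem. 1 and Eq. (5) give

$$
\begin{aligned}
\mathbb E_\omega\mathrm{Cal}(g_\ell)&\le8B\lambda_\ell(\epsilon_\ell+\epsilon_{\ell+1})+\frac{K(\ell+1)D}{\lambda_\ell n}\\
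&\le K2^{-\ell/2}\Big(c_0(\gamma+\Gamma)+\frac{(\ell+1)\gamma}{c_0}\Big).
\end{aligned}
$$

Since $u=\sum_{\ell=0}^Lg_\ell$ and $\mathrm{Cal}$ is linear,

$$
\mathrm{Cal}(u)\le K_1c_0(\gamma+\Gamma)+K_1\gamma/c_0,
$$

where $K_1$ is absolute and does not depend on $c_0$. Choose $c_0:=\min\{1/8,1/K_1\}$. Then $\mathrm{Cal}(u)\le\Gamma+K\gamma$. By Lem. 2(b), the excess risk is at most $K\gamma+\gamma\,\mathbb E[S]\le K\gamma$. ∎

### B.5 Proof of Thm. 3

The sum in the theorem equals $\mathbb E[\alpha_Y^2]/N$. By homogeneity, assume $\mathbb E[\alpha_Y^2]=1$. Keep $n$ and $D$ as above, and put $\lambda:=\sqrt{D\log N/N}$. The regret is at most 1, so we may assume that $\lambda$ is below a small absolute constant.

Take $\gamma:=1/N$ and $w_y:=\sqrt N$. Since $\pi_y\ge1/N$, we have $\alpha\le w$. By Lem. 2(a), at a cost of $2/\sqrt N$ it suffices to treat $\alpha\in\mathcal G_w$ with $\mathbb E[\alpha_Y^2]\le9$.

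Keep one hypothesis for each labeling of the first half. By the net bound, with probability at least $1-\delta/2$ every $h$ differs from its representative with probability at most $K\lambda^2$. By Cauchy–Schwarz, passing to representatives costs $K\lambda$. At most $e^{KD\log N}$ pairs $(\alpha,h)$ remain.

Spread half of the prior uniformly over the tests $-e_y/8$. Spread the other half uniformly over the tests $\tilde u$ obtained by clipping $\lambda u$ to $[-\frac14,\frac14]^C$, one for each remaining pair. Apply Lem. 1 with confidence $\delta/2$. The first family gives

$$
\mathbb E[p_y]\le2\pi_y+K\log(eC/\delta)/N\le K\pi_y.
$$

For the second family, $\tilde u_y^2\le\lambda^2\alpha_y^2$ and $|\lambda u_y-\tilde u_y|\le4\lambda^2\alpha_y^2$. Hence

$$
\lambda\,\mathrm{Cal}(u)\le K\lambda^2\,\mathbb E[\alpha_Y^2]+KD\log N/n\le K\lambda^2.
$$

Lem. 2(b) bounds the excess risk by $K\lambda+1/\sqrt N$. ∎

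### B.6 Proof of the Lower Bounds (Thm. 4)

**The distributions.** Let $T$ be the set of the $m$ rarest classes, and let $M:=\max\{d,C-m\}$. Fix positive numbers $q_y$ and a positive probability vector $\theta$, both indexed by $T$. Set $k_y:=\lceil(M-m+1)\theta_y\rceil$. Since $m\le(C+1)/3$, we have $M-m+1\ge M/2\ge(d+C)/6$. Therefore

$$
\sum_{y\in T}k_y\le M,\qquad k_y\ge(d+C)\theta_y/6.
$$

Each $y\in T$ *owns* $k_y$ pairs of points $(x_i,x_i')$ and has weight $\alpha_y:=q_y/\pi_y$. For a pair $i$ owned by $y$, put

$$
\varepsilon_i:=\tfrac14\min\{1,\sqrt{k_y/N_y}\},\qquad z_i:=q_y/(2k_y).
$$

Given signs $\sigma_i$, class $y$ puts conditional mass $(1+\sigma_i\varepsilon_i)/(2k_y)$ on $x_i$ and $(1-\sigma_i\varepsilon_i)/(2k_y)$ on $x'_i$. Predicting the owner at $x_i$ thus earns weighted accuracy $z_i(1+\sigma_i\varepsilon_i)$.

Each $x_i$ also has a *rival* class outside $T$. Predicting the rival earns $z_it_i$, as follows.

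- *Case I: $M=C-m$.* The rivals are distinct. The rival $j$ of $x_i$ is concentrated on $x_i$ and has weight $z_it_i/\pi_j$, with $t_i\in[\frac34,\frac54]$. Let $\mathcal H=\{h_0,h_1\}$, where $h_0$ predicts the owner at every $x_i$ and $h_1$ predicts the rival.
- *Case II: $M=d>C-m$.* Each owner $y$ has its own rival $j$. It is uniform on the points $x_i$ owned by $y$ and has weight $q_y/(2\pi_j)$. Thus $t_i=1$, and $\alpha$ is fixed. Let $\mathcal H$ contain all choices of owner or rival at the points $x_i$, so $|\mathcal H|\le2^d$.

Every other class has weight zero and sits on a private point. All hypotheses are correct outside the points $x_i$. In both cases $\mathbb E[\alpha_Y]\le2\sum_Tq_y$, and each rival $j$ of $y$ has $\alpha_j\pi_j\le q_y$.

**Testing the signs.** Draw $\sigma$ uniformly. Let $\hat\sigma_i=+1$ if the learned rule ranks the owner above the rival at $x_i$ when $t_i=1$, and $\hat\sigma_i=-1$ otherwise. Because the rule is class-wise, this ranking does not depend on the other $t_{i'}$.

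Flipping $\sigma_i$ changes the law of the sample by KL divergence at most $3N_y\varepsilon_i^2/k_y\le3/16$. By Pinsker's inequality, $\mathbb P[\hat\sigma_i\ne\sigma_i]\ge1/4$. Define

$$
U:=\sum_iz_i\varepsilon_i\,\mathbb P_{\rm seed}[\hat\sigma_i\ne\sigma_i],\qquad U_0:=\sum_iz_i\varepsilon_i.
$$

Then $U\le U_0$ and $\mathbb E[U]\ge U_0/4$. So $U\ge U_0/8$ with probability at least $1/7$.

**From testing to regret.** In Case II the regret is at least $U$. In Case I, consider two weight vectors:

- Take $t_i=1$ when $\sigma_i=+1$, and $t_i=1-\varepsilon_i$ otherwise. Then $h_0$ is optimal at every point. Each $i$ with $\sigma_i=+1\ne\hat\sigma_i$ costs at least $z_i\varepsilon_i$.
- Take $t_i=1$ when $\sigma_i=-1$, and $t_i=1+\varepsilon_i$ otherwise. Then $h_1$ is optimal at every point. Each $i$ with $\sigma_i=-1\ne\hat\sigma_i$ costs at least $z_i\varepsilon_i$.

The two regrets sum to at least $U$. Hence, for some fixed $\sigma$ and $\alpha$, with probability at least $1/14$,

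$$
\mathrm{Reg}_\alpha\ge\frac{U_0}{16}=\frac1{128}\sum_{y\in T}q_y\min\Big\{1,\sqrt{k_y/N_y}\Big\}.\tag{6}
$$

For (a), take $q_y=B\pi_y/2$ and $\theta_y=B\pi_y$. The weights lie in $\mathcal A_B$, and $k_y/N_y\ge B(d+C)/(6N)$.

For (b), take $m=\lfloor(C+1)/3\rfloor\ge C/4$, $q_y=1/C$ and $\theta_y\propto1/N_y$. The weights are at most $\alpha^{\rm bal}$, and $k_y\le N_y$. The sum in Eq. (6) is at least

$$
\frac1C\sqrt{\frac{d+C}{6}\sum_{y\in T}\frac1{N_y}}\ \ge\ \frac1C\sqrt{\frac{d+C}{24}\sum_{y=1}^C\frac1{N_y}}.\qquad∎
$$

## Appendix C: Proof of the Computational Equivalence (Thm. 5)

The implication (a) ⇒ (b) is immediate.

### C.1 From Adjustment to Conjunctions: (b) ⇒ (c)

We use agnostic boosting [30]. Suppose that, for every $\kappa>0$ and every distribution on which some concept has correlation at least $\kappa$ with the label, one can find a hypothesis with correlation at least $\mathrm{poly}(\kappa)$ in time $\mathrm{poly}(k,1/\kappa)$. Then the concept class is efficiently agnostically learnable.

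Let $(x,b)$ be drawn from a distribution on $\{0,1\}^k\times\{\pm1\}$. Suppose some conjunction $T$ has $\mathbb E[b(2\mathbf 1_T-1)]\ge3\kappa$. If $|\mathbb E[b]|\ge\kappa$, a constant hypothesis suffices. Otherwise $T$ has between 1 and $k$ literals, and $\mathbb E[b\mathbf 1_T]\ge\kappa$. Put $\nu:=\kappa/32$ and $\zeta:=\kappa^2/(10^4k)$.

**The instance.** There are $C=2k+2$ classes: $*$, $0$, and one class $j$ for each literal. Set

$$
r_*=1,\qquad r_0=1-b/4,\qquad
r_j=\begin{cases}1-2\nu&\text{if }j\text{ is true at }x,\\1+2\nu&\text{otherwise.}\end{cases}
$$

To generate an example, draw $Y$ uniformly and draw $(x,b)$. Output $X=x$ with probability $r_Y/2$. Otherwise output a dummy symbol that reveals $Y$.

All hypotheses are correct on dummy symbols. On the cube, $\mathcal H$ consists of the $C$ constants and $2k$ stumps. Stump $j$ predicts $j$ if that literal is false, and $*$ otherwise.

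Run the learner with $\varepsilon=\zeta/(4C)$, and suppose it succeeds. We use weights $\alpha=\theta/2$. *Inactive* classes have $\theta_y=1/2$. *Active* classes have $\theta_y=1$, except that an active $*$ has $\theta_*=1\pm\nu$. The regret guarantee gives, for every $h\in\mathcal H$,

$$
\mathbb E\big[\theta_{h(x)}r_{h(x)}-\theta_{\hat y}r_{\hat y}\big]\le\zeta,\tag{7}
$$

where $\hat y$ is the prediction at $x$. Inactive classes have $\theta_yr_y\le5/8$, and active ones have $\theta_yr_y\ge3/4$. So Eq. (7) remains true when $\hat y$ is the highest-ranked active class.

Write $\succ$ for the ranking of adjusted logits, and $*^\pm$ for class $*$ with $\theta_*=1\pm\nu$. Probabilities below include the seed.

**Active set $\{*,j\}$.** Stump $j$ is optimal at every point, with margin at least $\nu$. By Eq. (7), outside an event of probability $2\zeta/\nu$,

$$
j\text{ false}\ \Rightarrow\ j\succ*^+,\qquad j\text{ true}\ \Rightarrow\ *^-\succ j.\tag{8}
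$$

**Active set $\{*,0\}$.** Let $E_+:=\{0\succ*^+\}$ and $E_-:=\{*^-\succ0\}$. Compare with the constant $*$ at $\theta_*=1+\nu$, and with the constant $0$ at $\theta_*=1-\nu$. This gives $\mathbb E[(\nu\pm b/4)\mathbf 1_{E_\pm}]\le\zeta$. Hence

$$
\mathbb E\big[b(\mathbf 1_{E_-}-\mathbf 1_{E_+})\big]\ge4\nu\big(\mathbb P[E_+]+\mathbb P[E_-]\big)-8\zeta.\tag{9}
$$

**Active set $\{0\}\cup T$.** Let $E$ be the union of $E_+$, $E_-$ and the failures of Eq. (8) for $j\in T$. Outside $E$, every false literal of $T$ ranks above $0$, and every true one ranks below it. So $\hat y=0$ exactly when $T$ is satisfied. Consequently,

$$
r_{\hat y}\le1+2\nu-b\mathbf 1_T/4+\mathbf 1_E.
$$

Compare with any constant $j\in T$, which earns at least $1-2\nu$. Eq. (7) gives $\mathbb P[E]\ge\kappa/4-4\nu-\zeta$. Therefore

$$
\mathbb P[E_+]+\mathbb P[E_-]\ge\kappa/8-\zeta-2k\zeta/\nu\ge\kappa/9.
$$

The right side of Eq. (9) is thus at least $\kappa^2/100$. So one of the efficiently computable hypotheses $2\mathbf 1_{E_-}-1$ and $1-2\mathbf 1_{E_+}$ has at least this correlation with $b$, on average over the seed. Repeat the run, try polynomially many seeds, and validate on fresh examples. This yields a deterministic hypothesis with correlation $\Omega(\kappa^2)$, with high probability. Boosting gives (c). ∎

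### C.2 From Conjunctions to Adjustment: (c) ⇒ (a)

This direction follows the usual boosting scheme for calibration [12, 31]. Let $\kappa:=1/\lceil3BC/\varepsilon\rceil$. Maintain a deterministic forecaster $p$, initially uniform. Put

$$
\tilde p_y:=\kappa(\lfloor p_y/\kappa\rfloor+1),\qquad f:=\log\tilde p,\qquad \varrho_y:=\mathbf 1[Y=y]-p_y.
$$

The ratios $\tilde p_y/\tilde p_j$ take $O(\kappa^{-2})$ possible values $t$. For every $\alpha$ and $y$, the event $\{f_\alpha=y\}$ is either empty or a conjunction of the Boolean variables $\mathbf 1[\tilde p_y/\tilde p_j\ge t]$.

For each $y$, run the agnostic learner on these variables with random labels of conditional mean $\pm\varrho_y$. Add the constants $\pm1$ and the functions $\pm\mathbf 1[h=y]$, for $h\in\mathcal H$, as further candidates. Suppose that

$$
\big|\mathbb E[\varrho_y\mathbf 1[f_\alpha=y]]\big|\le\kappa,\qquad\big|\mathbb E[\varrho_y\mathbf 1[h=y]]\big|\le\kappa\qquad\text{for all }\alpha,h,y\tag{10}
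$$

fails. Then, with high probability, some candidate $g$ has $\mathbb E[\varrho_yg]\ge\kappa/2$.

Estimate all correlations to within $\kappa/8$ on fresh examples. If no estimate reaches $3\kappa/8$, stop. Otherwise the selected candidate has correlation at least $\kappa/4$. Replace $p$ by the Euclidean projection of $p+(\kappa/4)g\,e_y$ onto the simplex. This lowers $\mathbb E\|e_Y-p\|_2^2$ by at least $\kappa^2/16$.

The process stops within $32/\kappa^2$ rounds, and Eq. (10) then holds. Standard confidence amplification makes all rounds succeed with probability at least $2/3$.

Finally, for every $x$ and $h$, we have $\alpha_{f_\alpha(x)}p_{f_\alpha(x)}\ge\alpha_{h(x)}p_{h(x)}-B\kappa$. With Eq. (10), this gives $\mathrm{Reg}_\alpha\le(2C+1)B\kappa\le\varepsilon$ on $\mathcal A_B$. ∎
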